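# Predicting the cuts of Benders' algorithm is EXP-hard, even with a compact extended formulation

Claude

*Autonomous unpublished manuscript*

**Abstract** From a compact extended formulation one can compute, in polynomial time, a few inequalities in the original space that give the same bound. We ask whether Benders' algorithm with a continuous master can find them quickly by choosing well among violated inequalities. For k-item uncapacitated lot-sizing with linear side constraints, we give instances of polynomial size on which it needs $2^k$ iterations. We also show that deciding whether it generates a given cut is EXP-hard. Both results hold for every selection of $(l,S)$ inequalities that respects a tolerance on violations, even one that uses the objective and the history of the run. Analogous results hold for classical optimality cuts, whichever optimal dual solutions are used, and for the Padberg–Rao matching algorithm started from a suitable family of blossom inequalities.

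## 1 Introduction

Consider a linear program

$$z_{\rm LP}=\min\{cx : Ax\ge b,\ x\in P_1\cap\dots\cap P_k\}. \tag{1}$$

Each *block* $P_i$ is described by a large family of inequalities and has a compact extended formulation. Van Vyve and Wolsey (2013) solve the extended formulation once and decompose its dual solution. This yields, in polynomial time, inequalities in the $x$-space with bound $z_{\rm LP}$. They offer the procedure as an alternative to the algorithm of Benders (1962), and ask whether the cuts that matter most for the bound can be produced first.

An iteration of Benders' algorithm solves a master problem, consisting of $Ax\ge b$ and all cuts found so far, and adds inequalities violated by its solution. We ask whether a good choice of these inequalities makes the alternative unnecessary.

Fix $\tau,\gamma\in(0,1]$. At a master solution, let $V_i$ be the largest violation in block $i$ and let $V=\max_iV_i$. Call a run *admissible* if, in every iteration with $V>0$,

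- (A) each inequality added from block $i$ is violated, by at least $\min\{\tau,\gamma V_i\}$;
- (B) some added inequality is violated by at least $\min\{\tau,\gamma V\}$.

One may thus add the most violated inequality, or the most violated one in each block, or any collection violated by at least a tolerance $\tau$. The choice may depend on all the data and all earlier iterations.

We prove that the algorithm can take $2^k$ iterations on instances of size polynomial in $k$, and that predicting its cuts is EXP-hard, in three settings:

- (i) classical optimality cuts from one linear subproblem, for every choice of optimal dual solutions (Theorem 9);
- (ii) multi-item lot-sizing with side constraints, for every admissible run using $(l,S)$ inequalities (Theorem 10);
- (iii) perfect matching, started from a given family of blossom inequalities, for every choice of minimum odd cuts (Theorem 11). Here the prediction concerns a prescribed number of iterations.

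As P ≠ EXP, no polynomial algorithm can predict these cuts, although the linear programs themselves are solvable in polynomial time.

Cut selection has been studied by Magnanti and Wong (1981), Conforti and Wolsey (2019), and Brandenberg and Stursberg (2019), among others. Dadush et al. (2020) note the lack of general convergence guarantees for the standard cut loop. The classical exponential example for the method of Kelley (1960) is nonpolyhedral and relies on a bad choice among master optima; see Nesterov (2004, Sect. 3.3). Zhang and Sandholm (2024) give exponential examples for the related double oracle algorithm. For matchings, Chandrasekaran et al. (2016) obtain a polynomial variant that uses dual values, leaving open the behaviour of the algorithm of Padberg and Rao (1982).

The closest results concern the simplex method. Disser and Skutella (2019), Adler et al. (2014), and Fearnley and Savani (2015) encode hard computations in its path, the last two obtaining PSPACE-completeness. Black (2025) obtains exponential bounds for whole classes of pivot rules. The simplex method stores only a basis, whereas Benders' algorithm keeps its cuts. We use these as an addressable memory of exponential size, which is what leads to EXP.

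Section 2 develops the construction. Section 3 treats lot-sizing and Sect. 4 matchings.

## 2 Running a circuit on the cut pool

### Circuits with tables

A *circuit with tables* is a list of Boolean variables $u_1,\dots,u_N$ of two kinds.

- A *gate* is the conjunction of some literals, $u_g$ or $1-u_g$, of distinct earlier variables. The empty conjunction is 1.
- A *read variable* $r_i$, $i=1,\dots,k$, has an *address* $a^i$, which is a list of $m_i\ge0$ distinct earlier variables.

Given *tables* $T_i\subseteq\{0,1\}^{m_i}$, evaluate the variables in order, with $r_i=1$ exactly when $a^i\in T_i$. Write $u(T)$ for the result.

Some gates $f_1,\dots,f_k$ are designated as *flags*. In every $u(T)$, at most one flag may equal 1, and $f_i=1$ must imply $r_i=0$. To define the flags, we order the tables and say when each is *requested*. Then $f_i=1$ if and only if $i$ is the first requested table with $r_i=0$.

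The *execution* starts with empty tables $T^0$. At step $t$, let $u^t=u(T^t)$. If $f_i=1$ in $u^t$, the current value of $a^i$ is inserted into table $i$, giving $T^{t+1}$. Otherwise the execution stops. The circuit is *complete* if all read variables equal 1 when it stops.

**Observation 1** *The vectors $r=(r_1,\dots,r_k)$ at different steps are different.*

Indeed, $r$ determines all the gates, and hence all the addresses. An address inserted at step $t$ gives $r_i=0$ at that step and $r_i=1$ whenever it recurs.

The *counter of length $q$* has $r_i=u_i$ and $a^i=(r_1,\dots,r_{i-1})$ for $i\le q$. Its tables are always requested, in the order $q,q-1,\dots,1$. The next lemma remains true when other tables precede these in the order.

**Lemma 2** *After $\nu$ insertions into the counter tables, $r_1\cdots r_q$ is the binary expansion of $\nu$. In particular, the counter alone is complete and makes $2^q-1$ insertions.*

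*Proof* Each integer in $\{1,\dots,2^q-1\}$ has a unique $q$-digit expansion $\alpha10\cdots0$, with $\alpha\in\{0,1\}^{i-1}$ for some $i$. Associate with it the entry $\alpha$ of table $i$.

Suppose the tables contain exactly the entries of $1,\dots,\nu$. If $r_1,\dots,r_{i-1}$ are the leading digits $\alpha$ of $\nu$, then $r_i=1$ exactly when $\alpha10\cdots0\le\nu$. So $r_i$ is the $i$th digit of $\nu$. The next insertion is made in the table of the last zero digit, and it is the entry of $\nu+1$. □

We use the EXP-completeness of the succinct circuit value problem (Papadimitriou 1994, Sect. 20.1) in the following form. Boolean circuits compute maps $\pi_1,\pi_2$ from $\{0,\dots,2^m-1\}$ to itself. Define $Y$ recursively by

$$g\in Y\iff\{\pi_1(g),\pi_2(g)\}\cap Y\cap[0,g)=\emptyset .$$

The question is whether a given $g^*$ belongs to $Y$. Thus $Y$ is the set of true gates of a NOR circuit, in which a pointer $\pi_j(g)\ge g$ stands for the constant 0. This form is obtained by numbering the computation table of a Turing machine row by row and replacing each cell by a fixed NOR circuit.

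**Proposition 3** *For complete circuits with all $m_i<k$, it is EXP-hard to decide whether a given word is inserted into a given table. The reduction also supplies a number $t_0$ such that there are at least $t_0$ insertions, and the insertion in question, if it occurs, is among the first $t_0$.*

*Proof* By padding with gates that point to themselves, assume that $m\ge2$, $g^*<2^{m-2}$ and $2^m-1\in Y$. Take a counter of length $m+1$. Read its first $m$ digits as $g$ and its last digit as a phase $\varphi$. Put three more tables, in the following order, ahead of the counter tables.

| Table | Address if $\varphi=0$ | Address if $\varphi=1$ | Requested when |
|---|---|---|---|
| $D_0$ | $g$ | $g$ | $\varphi=0$ and both $D_1,D_2$ read 0 |
| $D_1$ | $\pi_1(g)$ | $g$ | $\varphi=1$ and $D_0$ reads 1 |
| $D_2$ | $\pi_2(g)$ | $g$ | $\varphi=1$ and $D_0$ reads 1 |

This requires polynomially many gates, and $k=m+4$.

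Suppose all three tables equal $Y\cap[0,g)$ when the counter reaches $(g,0)$. Then $g$ is inserted into $D_0$ exactly when $g\in Y$, and the counter advances to $(g,1)$. If $g\in Y$, it is now inserted into $D_1$ and $D_2$. The supposition therefore holds for $g+1$.

So $g^*$ enters $D_0$ exactly when $g^*\in Y$. The circuit is complete because $2^m-1\in Y$. Each $g$ uses at most five insertions, so we may take $t_0=2^{m+1}-1$. □

### The linear program

We first give each step a *stamp*. Its purpose is to make the cuts from unflagged blocks useless at later steps.

Let $p$ be the smallest prime with $p\ge(k+1)/\gamma$. Put $\Omega=\mathbb F_p^2$ and

$$\Theta(r)=\{(\xi,\ r_1+r_2\xi+\dots+r_k\xi^{k-1}) : \xi\in\mathbb F_p\}.$$

This is the construction of Kautz and Singleton (1964). Counting roots gives

$$|\Theta(r)|=p,\qquad |\Theta(r)\cap\Theta(r')|\le k-1\quad(r\ne r'). \tag{2}$$

Append polynomially many gates to compute variables $s^i_j$ for $i\le k$ and $j\in\Omega$. Here $s^i_j=1$ exactly when $j\in\Theta(r)$ and $r_i=f_i=0$. From now on $N$ includes these gates.

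Let $K$ consist of the points $u\in[0,1]^N$ that satisfy, for every gate $u_h$ with literals $\ell_1,\dots,\ell_n$,

$$u_h\ge1-\sum_{j=1}^n(1-\ell_j).$$

The evaluation of gates by linear programming goes back to Dobkin et al. (1979).

Let $1/\varepsilon=\lceil(p^2+1)/\min\{\tau,\gamma\}\rceil$, and write

$$\Delta(a,\alpha)=\sum_{h:\alpha_h=0}a_h+\sum_{h:\alpha_h=1}(1-a_h).$$

Block $i$ has one inequality, denoted $(i,\alpha,J)$, for each $\alpha\in\{0,1\}^{m_i}$ and $J\subseteq\Omega$:

$$2\Delta(a^i,\alpha)+\sum_{j\in J}(2-2s^i_j-\varepsilon)\ \ge\ f_i+\varepsilon(1-r_i). \tag{3}$$

A compact extended formulation of the block is

$$\begin{gathered}
\sum_hw_h+\sum_jw'_j\ge f_i+\varepsilon(1-r_i),\\
w_h\le2a^i_h,\quad w_h\le2-2a^i_h,\quad w'_j\le0,\quad w'_j\le2-2s^i_j-\varepsilon .
\end{gathered} \tag{4}$$

The cost of $u_h$ is $c_h=(1+4/\varepsilon)^{N-h}$.

We also allow nonnegative *penalty variables*. They are placed before $u_1$, with costs continuing the same geometric progression. Any sum of distinct penalty variables may be added to the left side of an inequality (3). They are zero in the points $u(T)$.

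**Lemma 4** *At a point $u(T)$, the violated inequalities of block $i$ are as follows.*

- *(a) If $r_i=1$, there are none.*
- *(b) If $f_i=1$, only $(i,a^i,\emptyset)$ is violated, by $1+\varepsilon$.*
- *(c) If $r_i=f_i=0$, they are the $(i,a^i,J)$ with $J\subseteq\Theta(r)$. Their violations are $\varepsilon(1+|J|)<\min\{\tau,\gamma\}$.*

*Proof* The right side of (3) minus its left side equals

$$f_i+\varepsilon(1-r_i+|J|)-2\Delta(a^i,\alpha)-2|\{j\in J:s^i_j=0\}|.$$

The first two terms total at most $1+\varepsilon(1+p^2)\le2$. A violation therefore requires $\alpha=a^i$ and $s^i_j=1$ for all $j\in J$. The three cases follow from the definition of $s^i$. □

**Lemma 5** *Let $L>0$ and $c_h=(2L+1)^{n-h}$ for $h=1,\dots,n$. If $e\in\mathbb R^n$ satisfies $e_h\ge-L\sum_{g<h}|e_g|$ for all $h$, then $ce\ge\|e\|_1$.*

*Proof* We have $e_h\ge|e_h|-2L\sum_{g<h}|e_g|$. Multiply by $c_h$, sum, and use $c_g-2L\sum_{h>g}c_h=1$. □

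**Lemma 6** *For any tables $T$, the point $u(T)$ is the unique minimizer over $K$ and the inequalities $(i,\alpha,\emptyset)$, $\alpha\in T_i$.*

*Proof* The point lies in $K$. It can violate $(i,\alpha,\emptyset)$ only if $\alpha=a^i$ and $r_i=0$, which is impossible for $\alpha\in T_i$.

Let $u$ be feasible and put $e=u-u(T)$, including any penalty variables. We verify the hypothesis of Lemma 5 with $L=2/\varepsilon$.

- If coordinate $h$ of $u(T)$ is 0, then $e_h\ge0$.
- If it is a gate of value 1, all its literals are 1 in $u(T)$. The gate constraint gives $e_h\ge-\sum_{g<h}|e_g|$.
- If it is a read variable $r_i$ of value 1, its address $\alpha$ in $u(T)$ belongs to $T_i$. As $f_i\ge0$, inequality $(i,\alpha,\emptyset)$ gives $\varepsilon e_h\ge-2\sum_{g<h}|e_g|$.

Hence $ce>0$ unless $e=0$. □

**Proposition 7** *Take a complete circuit. Let the initial master consist of $K$ and any further constraints satisfied by all points $u(T)$. In every admissible run, the successive masters have the unique optima $u^0,u^1,\dots$, and the run ends with the execution. The inequality $(i,\alpha,\emptyset)$ is generated if and only if $\alpha$ is inserted into table $i$.*

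*Proof* We show by induction that the cuts present at step $t$ consist of

- all $(i,\alpha,\emptyset)$ with $\alpha\in T^t_i$;
- some $(i,\alpha,J)$ with $|J|\ge k$ and $J$ contained in the stamp of an earlier step.

By Observation 1 and (2), no such $J$ is contained in the current stamp. So $u^t$ satisfies the cuts of the second kind, by Lemma 4. By Lemma 6 it is the unique optimum.

At the last step all $r_i=1$, so nothing is violated. At any other step, (B) and Lemma 4 force the addition of $(i,a^i,\emptyset)$ for the flagged table. Every other added inequality has violation less than $\tau$. For such an inequality, (A) gives $\varepsilon(1+|J|)\ge\gamma\varepsilon(1+p)$, and hence $|J|\ge k$. □

The stamps can be omitted by taking $\Omega=\emptyset$ and any $0<\varepsilon\le1$. The violations in Lemma 4 are then $1+\varepsilon$ in case (b) and $\varepsilon$ in case (c), and Lemma 6 is unchanged. So the run that adds only the most violated inequality still follows the execution.

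**Example 8** Take the counter of length 3 without stamps. The iterates have $r=000,001,\dots,111$, and the cuts appear in this order:

$$\begin{aligned}
&cut(1):& 2r_1+2r_2&\ge f_3+\varepsilon(1-r_3)\\
&cut(2):& 2r_1&\ge f_2+\varepsilon(1-r_2)\\
&cut(3):& 2r_1+2(1-r_2)&\ge f_3+\varepsilon(1-r_3)\\
&cut(4):& 0&\ge f_1+\varepsilon(1-r_1)\\
&cut(5):& 2(1-r_1)+2r_2&\ge f_3+\varepsilon(1-r_3)\\
&cut(6):& 2(1-r_1)&\ge f_2+\varepsilon(1-r_2)\\
&cut(7):& 2(1-r_1)+2(1-r_2)&\ge f_3+\varepsilon(1-r_3)
\end{aligned}$$

Cuts 4, 6 and 7 suffice. Cut 4 is violated from the start, but only by $\varepsilon$ until the counter reaches 011.

### Optimality cuts

In its classical form, Benders' algorithm minimizes $cu+\Lambda Q(u)$ over a polytope, where $\Lambda>0$ and $Q\ge0$ is the value function of a linear subproblem. The master replaces $Q$ by a variable $\eta\ge0$. Each cut comes from an optimal dual solution of the subproblem.

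**Theorem 9** *Whichever optimal dual solutions are used, this algorithm takes $2^k$ iterations on some instance of size polynomial in $k$ with $u\in\mathbb R^{2k}$. Deciding whether it generates a given cut is EXP-hard. Both statements hold with a subproblem that is feasible for every $u$, and with unique master optima.*

*Proof* Omit the stamps and take $\varepsilon=1/2$. Let $Q(u)$ be the maximum of 0 and all violations in (3). It is the optimal value of the program that minimizes $\eta\ge0$ subject to all systems (4), with $\eta$ added to the left side of each first inequality. Treat $\eta$ as a penalty variable, so that $\Lambda=9^N$.

At each nonfinal $u^t$, exactly one affine function attains the maximum defining $Q$. Thus $Q$ is differentiable there, and every optimal dual solution gives the cut of the flagged table. By Lemma 6 the run follows the execution, at whose end $Q=0$. Apply this to the counter of length $k$, in which each flag is a single gate, and to Proposition 3. □

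## 3 Multi-item lot-sizing with side constraints

For an item with demands $d_1,\dots,d_H$, write $d_{tl}=d_t+\dots+d_l$. Its production and setup variables satisfy

$$\sum_{t\le l}x_t\ge d_{1l}\ \ (l<H),\qquad\sum_{t\le H}x_t=d_{1H},\qquad0\le x_t\le d_{tH}y_t,\qquad y\in\{0,1\}^H. \tag{5}$$

Barany et al. (1984) showed that the convex hull is described by the linear relaxation of (5) together with the $(l,S)$ inequalities

$$\sum_{t\le l,\ t\notin S}x_t+\sum_{t\in S}d_{tl}y_t\ge d_{1l},\qquad S\subseteq\{1,\dots,l\}. \tag{6}$$

The multi-commodity formulation is a tight and compact extended formulation; see Pochet and Wolsey (2006).

We consider several items linked by linear side constraints, which may involve additional continuous variables. Each item is a block. The initial master contains the side constraints and the relaxations of (5), and the cuts are the inequalities (6).

**Theorem 10** *Let $\tau,\gamma\in(0,1]$.*

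- *(i) For every $k$ there is a feasible instance with $k$ items, of size polynomial in $k$, $1/\gamma$ and $\log(1/\tau)$, on which every admissible run takes $2^k$ iterations. The first $2^{k-1}$ bounds are below $\tau z_{\rm LP}$. Yet one $(l,S)$ inequality gives a bound of at least $(1-\tau)z_{\rm LP}$, and $k$ of them give $z_{\rm LP}$.*
- *(ii) For fixed $\tau$ and $\gamma$, it is EXP-hard to decide whether a given $(l,S)$ inequality is generated, even on instances where the answer is the same for all admissible runs.*

*Every master in these runs has a unique optimum.*

*Proof* Start from a complete circuit and its linear program with stamps. Put $n_i=m_i+p^2$ and $d=3+\max_in_i$. Create one item for each table, and drop the index $i$.

The item has $n$ periods of zero demand, one for each address position $h$ and each $j\in\Omega$. These are followed by two periods with demands $d$ and $2d$. The side constraints are $u\in K$ and

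$$\begin{aligned}
x_h&=1+2a_h, & d\,y_h&=3-2a_h+\eta_h,\\
x_j&=3-2s_j-\varepsilon, & d\,y_j&=1+\eta_j,\\
x_{n+1}&=d-n-f-\varepsilon(1-r), & y_{n+1}&=y_{n+2}=1,
\end{aligned}$$

where the $\eta$'s are penalty variables. The equation in (5) determines $x_{n+2}$. So $(x,y)$ is an affine function of $(u,\eta)$. The objective is that of Sect. 2.

*Claim 1.* For $l=n+1$ and $n+1\notin S$, inequality (6) is (3), with the same violation.

Set $\alpha_h=1$ exactly when $h\in S$, and $J=\Omega\setminus S$. The first $n$ periods contribute

$$n+2\Delta(a,\alpha)+\sum_{j\in J}(2-2s_j-\varepsilon)+\sum_{t\in S}\eta_t .$$

Adding $x_{n+1}$ and subtracting $d$ proves the claim.

*Claim 2.* Every $u(T)$ satisfies the relaxation of (5) and all other inequalities (6).

We have $0\le y\le1$, $0\le x_{n+1}\le d$, and $0\le x_t\le3\le3d\,y_t$ for $t\le n$. The stock $\sigma=\sum_{t\le n+1}x_t-d$ is the slack of (3) with $\alpha=0$ and $J=\Omega$. It is nonnegative by Lemma 4, since $|\Omega|>p$. Also $\sigma\le2n\le2d$, so $0\le x_{n+2}=2d-\sigma\le2d$. This gives the relaxation of (5).

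Inequality (6) is trivial for $l\le n$. For $l=n+1\in S$ it follows from $y_{n+1}=1$. For $l=n+2$ it follows from the equation and the upper bounds in (5). The claim follows.

Raising all $y_t$ to 1 by means of the penalty variables shows that the mixed integer program is feasible. By the two claims, Proposition 7 applies. Part (ii) now follows from Proposition 3, and the number of iterations in (i) follows from Lemma 2.

For the counter, $u_1=0$ in the first $2^{k-1}$ iterates and $u_1=1$ in the last. Since $\sum_{h>1}c_h<\varepsilon c_1/4$, these early bounds are below $\tau c_1\le\tau z_{\rm LP}$. By Lemma 6, the inequality of table 1 with $J=\emptyset$ alone gives a bound of at least $c_1\ge(1-\tau)z_{\rm LP}$.

Finally, let each table contain only its address in the last iterate. Evaluation reproduces that iterate, so by Lemma 6 these $k$ inequalities give $z_{\rm LP}$. □

The problem in (ii) belongs to EXP for any deterministic implementation that spends at most exponential time per iteration, because there are only exponentially many inequalities (6). For such an implementation with admissible runs, it is therefore EXP-complete.

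Measuring violation by Euclidean distance does not help. In our circuits $m_i<k\le p$. A violated inequality thus has at most $p^2+p$ nonzero coefficients, each at most $d$, and at least $p^2-p$ of them equal $d$. The norms differ by a factor less than 2. Choosing the most distant inequality, overall or for each item, therefore gives an admissible run when $\gamma\le1/2$.

Some condition such as (A) is necessary. The $k$ inequalities at the end of the proof determine the optimum uniquely, so every other master solution violates one of them. Adding all violated inequalities, however small their violations, therefore takes at most $k+1$ iterations. This is the argument of Clarkson (1995).

## 4 Blossom inequalities for perfect matching

Here the master has only the constraints $x\ge0$, $x(\delta(v))=1$ for all vertices $v$, and $x(\delta(S))\ge1$ for the sets $S$ in a family of odd vertex sets. The Padberg–Rao algorithm repeatedly adds an odd set minimizing $x(\delta(S))$. We show that an initial family of odd sets can take over the role of the side constraints.

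**Theorem 11** *For every $k$ there are a graph, costs and an initial family of odd sets, of total size polynomial in $k$, on which the Padberg–Rao algorithm takes at least $2^k$ iterations. Given a graph, costs, an initial family and a number $t_0$ in binary, it is EXP-hard to decide whether a given blossom inequality is generated, up to the degree equations, in the first $t_0$ iterations. Both statements hold for every choice of optimal solutions and minimum odd cuts.*

*Proof* Take a complete circuit whose gates have at most two literals. Omit the stamps and set $\varepsilon=1/4$. Let $R_i=8m_i+10$, $M=1+6\max_iR_i$ and $\lambda=1/M$.

A *wire* is a path of three edges with two new inner vertices. By the degree equations, its edge values are $\phi,1-\phi,\phi$. We call $\phi$ its *load*.

*Comparing loads.* A *comparator* is a new component consisting of two triangles joined by an edge, whose value we write as $1-\theta$. For a set $\mathcal W$ of wires with total load $\phi(\mathcal W)$, take the first triangle together with the inner vertices of these wires. This set is odd, and its inequality reads $2\phi(\mathcal W)\ge\theta$.

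Put the sets for $\mathcal W$ and $\mathcal W'$ in the initial family and *mark* the first. On the face $F$ where all marked inequalities are tight, we then have

$$\theta=2\phi(\mathcal W)\quad\text{and}\quad\phi(\mathcal W)\le\phi(\mathcal W').$$

Two comparators impose an equation.

*The polytope $K$.* Join two new vertices by $M$ wires and impose equal loads, which must then be $\lambda$. For each literal $\ell$, take a wire closed into a 4-cycle, with load $\phi_\ell$. Impose

$$\lambda\le\phi_\ell,\qquad\phi_{u_h}+\phi_{1-u_h}=3\lambda,$$

using distinct wires of load $\lambda$ for the constants. Thus $\phi_\ell=\lambda(1+\ell)$ for a point $u\in[0,1]^N$. For a gate $u_h$ with two, one or no literals, impose respectively

$$\phi_\ell+\phi_{\ell'}\le\phi_{u_h}+2\lambda,\qquad\phi_\ell\le\phi_{u_h},\qquad2\lambda\le\phi_{u_h}.$$

*The tables.* For each table, dropping the index $i$, create a component with an edge $vv'$ and *nodes* $B,B',Z_1,\dots,Z_m$. A node is a pair of adjacent vertices. A *link* between two nodes consists of two disjoint wires joining the pairs. A link from a vertex to a node consists of wires to both vertices of the node. In a link with label $\ell$, comparators set both loads to $\lambda(1+\ell)$. Use

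- eight links labelled $a_h$ between $B$ and $Z_h$, and eight labelled $1-a_h$ between $Z_h$ and $B'$;
- one link labelled $r$ and four labelled $1-f$ between $B$ and $B'$;
- $R$ links labelled 0 from $v$ to $B$, and $R$ from $v'$ to $B'$.

The loads determine all remaining edge values, and $F$ is affinely isomorphic to $K$. On $F$ all edge values are positive, every comparator has $\theta\le8\lambda$, and $x_{vv'}=1-2R\lambda$.

*The costs.* Use the objective

$$\Lambda\sum_{S\text{ marked}}x(\delta(S))+\sum_hc_h\phi_{u_h},\qquad\Lambda=1+|E|!\sum_hc_h,$$

where $E$ is the edge set. By Cramer's rule, a master vertex outside $F$ has total marked slack at least $1/|E|!$. So whenever the feasible region of a master meets $F$, all its optima lie in $F$, where they minimize $cu$.

*Odd cuts in a table component.* The node edges, the middle edges of the wires, and $vv'$ form a perfect matching $H$ of the component. Each has value at least $1-3R\lambda>1/2$. A violated odd cut therefore contains exactly one edge of $H$.

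Each link, together with the edges of its end nodes, forms a cycle $C$. If $\phi_C$ is the load of its wires, then

$$x=\chi^H+\sum_C\phi_C\big(\chi^{C\setminus H}-\chi^{C\cap H}\big)-2R\lambda\,\chi^{vv'}.$$

The cut meets each $C$ in an even number of edges, at most one of them in $H$. So each term of the sum contributes nonnegatively, and the cut must contain $vv'$.

It cannot separate $v$ from $B$ or $v'$ from $B'$, since either would contribute $2R\lambda$. Set $\alpha_h=1$ when $Z_h$ is on the side of $B$, and $\alpha_h=0$ otherwise. The value of the cut is at least

$$1-2R\lambda+2\lambda\big[8m+8\Delta(a,\alpha)+(1+r)+4(2-f)\big]
=1+8\lambda\big[2\Delta(a,\alpha)-f-\tfrac14(1-r)\big].$$

Equality holds exactly when no wire with both ends on the same side is cut. For given $\alpha$, the cuts attaining equality differ only in which outer edge of a wire they contain. They are equivalent under the degree equations, and on $F$ they give (3).

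*The run.* Every component has even order, so an odd set meets some component in an odd set. Consider a nonfinal $u^t$.

- The flagged table has an odd cut violated by $10\lambda$.
- The other tables have violations at most $2\lambda$.
- In a comparator only the cut between the triangles can be violated, by $\theta\le8\lambda$.
- The remaining components are bipartite and have no violated odd cuts.

Splitting any further component increases the value of a cut. Every minimum odd cut therefore gives the inequality of the flagged table. By Lemma 6, the algorithm follows the execution to its end. Lemma 2 and Proposition 3 complete the proof. □

The initial sets in this proof are disconnected and specially chosen. Starting from the degree equations alone, we obtain an exponential bound under a different restriction. It is met by routines that treat the components of the support graph separately.

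**Proposition 12** *For every $q\ge1$ there is a weighted graph on $8q+2$ vertices with the following property. Every run that starts with no odd sets, and adds only violated inequalities whose sets are connected in the current support graph, takes more than $2^q$ iterations. This holds even if all such inequalities are added.*

*Proof* Take two cycles of length $2q+1$, joined by an edge of value $\beta$. In each cycle, take the $q$ disjoint edges that avoid the end of the joining edge. Parallel to the $j$th of them, add a wire with load $u_j/2$. That cycle edge then has value $(1+\beta-u_j)/2$, and the other cycle edges have value $(1-\beta)/2$.

Order the $2q+1$ variables with $\beta$ first, and use the costs of Lemma 5 with $L=1$.

At a 0/1 point $\bar u$ with $\beta=0$, the support consists of two odd cycles of value $1/2$ and isolated edges of value 1. A violated set cannot split a component, so the connected violated sets are the two cycles. Each gives, for its own side, the inequality

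$$\beta+\sum_{j:\bar u_j=0}u_j\ge1 .$$

For any system of such inequalities, consider its lexicographically smallest 0/1 solution. Each coordinate equal to 1 is the last variable of an inequality whose other variables are 0. Otherwise it could be lowered after raising all later coordinates to 1. By Lemma 5, this solution is the unique optimum.

A 0/1 point with $\beta=0$ violates the displayed inequality exactly when $u\le\bar u$ componentwise on that side. Hence each side runs through the binary expansions of $0,1,2,\dots$, advancing by one for each of its inequalities. So $\beta=0$ until one side has received $2^q$ inequalities. □

## 5 Final remarks

On the instances of Theorem 10, the dual decomposition of Van Vyve and Wolsey reaches the full bound in polynomial time, and no admissible run of Benders' algorithm does. In part (i), the cut that supplies almost the entire bound is violated from the first iteration, but too slightly to be selected until iteration $2^{k-1}$.

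Deleting slack cuts leaves the iterates of that run unchanged. The inequality of a counter entry stays tight while its address is current, and that address never returns. The EXP-hardness proof, in contrast, needs the old cuts to be kept.

Several questions remain. Our costs have polynomial encoding length but exponential magnitude. Theorem 10 uses general side constraints, and it does not cover weakened or aggregated cuts, or stabilized masters. For matchings, we have not settled the case in which the algorithm starts from the degree equations and may choose freely among all minimum odd cuts.
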